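# Sharp Minimax Rates for Transfer Learning in Linear Binary Classification with Log-Concave Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—When labels for a target task are scarce, a classifier can borrow labels from a related source task. Mousavi Kalan, Soltanolkotabi and Avestimehr proved a minimax lower bound for this problem in the logistic model with standard Gaussian features and unit noise. We determine the minimax risk up to constant factors and show that their bound is at most of the order of its square. Our formula also holds in a much larger model. The two domains may have different log-concave feature distributions, arbitrary covariances, and different noise levels, including zero. It covers every dimension, transfer distance and pair of sample sizes, and has no logarithmic factors. The lower bound holds for all log-concave features with a numerical constant. A one-pass estimator matches it whenever the log-densities are smooth, as they are for Gaussians. The main tool is a van Trees type inequality that remains sharp in every direction for noiseless labels, where the Fisher information is infinite.**

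## I. Introduction

Labels are often the scarce resource when a classifier is deployed in a new domain. Transfer learning supplements a small *target* sample with data from a related *source* task. The source can differ from the target in three ways. Its decision boundary may be rotated, its features may vary little in directions that matter to the target, and its labels may be cleaner or noisier.

These differences raise basic questions. What is the smallest target error that any algorithm can reach? Which directions should be learned from which sample? Does the answer depend on the feature distributions beyond their covariances?

For linear classifiers, [1] studies the first kind of difference and proves a lower bound with three regimes. In this paper we treat all three kinds together and prove matching lower and upper bounds. The risk again has three regimes. When the tasks are far apart, it is the risk of learning from the target alone. At moderate distance it is proportional to the distance. When the tasks are close, it is the cost of the best division of labor, in which the target sample learns the directions that the source covers worst and the source sample supplies the rest. Among smooth log-concave distributions, the features affect the rate only through their covariances.

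## II. Prior Works

General guarantees for domain adaptation are given in [2], and [3] obtains minimax rates in terms of transfer exponents. For linear regression, [4]–[7] study minimax risk under changes of parameter or covariance. For a single classification task, [8] obtains the rate $d/n$ for noiseless labels and log-concave features. With Gaussian features, [9] determines the sample complexity at every logistic noise level up to logarithms, and [10], [11] give sharp rates once the sample is large enough for the maximum likelihood estimator to exist. These rates measure error in the geometry of the training distribution. A change of covariance requires control of each direction separately.

Three works besides [1] are closest to ours. [12] characterizes well-specified covariate shift, without target labels, by a trace of Fisher information matrices. It needs regularity conditions and a sufficiently large sample. [13] gives minimax bounds for logistic transfer with a bounded angle between the parameters and a signal bounded below. [14] also tracks a vanishing source signal, in fixed dimension with a common radial design. The shape of our rate for equal covariances and constant noise, (7) below, is already visible in [13], [14], and we do not claim that shape as new. Our contribution is the general formula. To our knowledge, no earlier result gives matching bounds for arbitrary covariances at all sample sizes and noise levels, even for Gaussian features.

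Several ingredients are classical. The lower bound uses the van Trees argument [15], the Brascamp–Lieb inequality [16], and a pairing of eigenvectors in the spirit of the converse to Cauchy interlacing [17]. The estimator combines score-function estimates [18] with localization near the decision boundary [19]. The new steps are the direction-by-direction bounds in Lemmas 2 and 5.

## III. Problem Formulation

We first describe the model and then the minimax risk.

### A. Transfer Learning Model

We observe independent source and target samples $\mathcal D_S,\mathcal D_T$, consisting of $n_S,n_T\ge0$ i.i.d. pairs in $\mathbb R^d\times\{-1,1\}$, where $d\ge2$. We omit the subscript in statements that apply to either domain. The feature vector $x$ has a log-concave density, mean zero and covariance $\Sigma\succ0$. Its label is
$$y=\operatorname{sign}(x^\top\theta+\tau\xi),\qquad \theta^\top\Sigma\theta=1, \tag{1}$$
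where $\xi$ is an independent standard logistic variable and $\tau\ge0$ is the noise level. For $\tau>0$ this means $\mathrm{Prob}(y=1\mid x)=\sigma(x^\top\theta/\tau)$ with $\sigma(t)=1/(1+e^{-t})$. A task has *direction* $v$ if $\theta$ is a positive multiple of $v$. The model of [1] is $x_S,x_T\sim\mathcal N(0,I_d)$ and $\tau_S=\tau_T=1$.

We call the features *$K$-smooth* if $\Sigma^{-1/2}x$ has density $e^{-V}$ on $\mathbb R^d$ with $\nabla V$ being $K$-Lipschitz. Gaussians are $1$-smooth. Any isotropic log-concave vector becomes $(1+\delta^{-2})$-smooth after adding independent $\mathcal N(0,\delta^2I_d)$ noise. Only our upper bounds use smoothness.

Throughout, $c,C>0$ are numerical constants, and $c_K,C_K>0$ depend only on $K$. We write $\asymp$ for equality up to such constants.

### B. Minimax Framework

**Definition 1.** *(Transfer distance) For nonzero $\theta,\theta'$, let*
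$$\rho(\theta,\theta')=\mathrm{Prob}\{\operatorname{sign}(x_T^\top\theta)\ne\operatorname{sign}(x_T^\top\theta')\}.$$

Let $\langle\cdot,\cdot\rangle_T$, $\|\cdot\|_T$ and $\angle_T$ be the inner product, norm and angle defined by $\Sigma_T$. The following is known [1], [8].

**Proposition 1.** *We have $c\,\angle_T\le\rho\le C\angle_T$. For Gaussian features, $\rho=\angle_T/\pi$.*

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma_S^{-1}\Sigma_T$. Fix the feature distributions and noise levels. For $\Delta\in[0,1]$ and $\mu\in[\lambda_d,\lambda_2]$, define
$$\mathcal R_T^{\Delta,\mu}=\inf_{\hat\theta}\ \sup_{\substack{\rho(\theta_S,\theta_T)\le\Delta\\ \|\theta_S\|_T^2\ge\mu/2}}\ \mathbb E\,\rho(\hat\theta,\theta_T), \tag{2}$$
where $\hat\theta$ is any estimator based on both samples.

**Remark 1.** *For $\mu=\lambda_d$ the second constraint is vacuous, and (2) is the minimax risk of [1]. Larger $\mu$ excludes source rules that rely on directions where the target hardly varies. For such classes, transfer can help even when $d$ exceeds both sample sizes.*

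## IV. Main Results

For each domain put $\nu=\tau+\tau^2$ and
$$\varepsilon(k)=\min\Big\{1,\ \sqrt{\frac{k\nu}{n}}+\frac kn\Big\}\quad(k>0),\qquad \varepsilon(0)=0, \tag{3}$$
with $\varepsilon(k)=1$ if $k>0$ and $n=0$. This will be the cost of learning $k$ directions from that domain. Let $\kappa_j=\lambda_j/\mu$ for $j\le d$ and $\kappa_j=0$ for $j>d$. Define
$$p=\min\Big\{d,\ 1+\Big\lfloor\frac{n_S}{1+\nu_S}\Big\rfloor\Big\},\qquad
\mathcal E_k=\varepsilon_S(d)\Big(\frac1p\sum_{j=k+1}^{k+p}\kappa_j\Big)^{1/2}, \tag{4}$$
$$\phi=\min_{k\in\{0,\dots,d\}}\big[\varepsilon_T(k)+\mathcal E_k\big],\qquad
\psi=\min\{\varepsilon_T(d),\ \Delta+\phi\}. \tag{5}$$

**Theorem 1.** *Consider the model of Section III-A with any dimension, sample sizes, covariances and noise levels, and any $\Delta\in[0,1]$ and $\mu\in[\lambda_d,\lambda_2]$. Then $\mathcal R_T^{\Delta,\mu}\ge c\,\psi$. If the features of both domains are $K$-smooth, then*
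$$c\,\psi\ \le\ \mathcal R_T^{\Delta,\mu}\ \le\ C_K\,\psi. \tag{6}$$
*In particular, both constants are numerical for Gaussian features.*

Since $\phi\le\varepsilon_T(d)$, (6) describes three regimes.

- **Large distance** ($\Delta\ge\varepsilon_T(d)$). The risk is of order $\varepsilon_T(d)$. Source data improve it by at most a constant factor.
- **Moderate distance** ($\phi\le\Delta<\varepsilon_T(d)$). The risk is of order $\Delta$.
- **Small distance** ($\Delta<\phi$). The risk is of order $\phi$. The target sample learns the $k$ directions with the largest ratio of target to source variance. The source sample supplies the next $p$ directions, and any others are dropped.

The estimator behind (6) makes one pass over the data. It uses the feature densities and noise levels, as (2) permits. Knowledge of $\Delta$ and $\mu$ can be removed at the cost of learning about $\log d$ more directions.

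**Corollary 1.** *For $K$-smooth features, one estimator that uses neither $\Delta$ nor $\mu$ has risk at most $C_K[\psi+\varepsilon_T(\log_2d)]$ on every class in (2).*

We do not know whether the upper bound holds for non-smooth log-concave features, such as the uniform distribution on a cube.

## V. Examples

**The model of [1].** If $\Sigma_S=\Sigma_T$, then $\mathcal E_k\asymp\varepsilon_S(d)$ for $k\le d/2$, while $\varepsilon_T(k)\asymp\varepsilon_T(d)$ for $k>d/2$. Hence $\psi\asymp\min\{\varepsilon_T(d),\Delta+\varepsilon_S(d)\}$. For unit noise, the minimax risk is of order
$$\min\Big\{1,\ \sqrt{\frac d{n_T}},\ \Delta+\sqrt{\frac d{n_S+n_T}}\Big\}. \tag{7}$$
Theorem 1 of [1] assumes $d\ge300$ and $n_T>d/800$. Its three bounds are of order at most $d/n_T$, $\Delta^2$ and $d/(n_S+n_T)$, and its first threshold is of order $\sqrt{d/n_T}$. In each regime its bound is therefore at most a constant times the square of (7).

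**One poorly covered direction.** Let the eigenvalues be $(\Lambda,1,\dots,1)$ with $\Lambda\ge d$. Take $\Delta=0$, $n_T=0$, $\tau_S\le1$ and $n_S\ge3d$. The risk is of order
$$\min\Big\{1,\ \sqrt\Lambda\Big(\sqrt{\frac{\tau_S}{n_S}}+\frac{\sqrt d}{n_S}\Big)\Big\}.$$
Fisher information accounts only for the term $\sqrt{\tau_S/n_S}$. The other term dominates when $\tau_S<d/n_S$. It arises because uncertainty about the remaining coordinates acts like label noise of size $d/n_S$.

## VI. Proofs

A common linear change of coordinates, followed by a rescaling of the target features, lets us assume
$$\Sigma_S=I_d,\qquad \Sigma_T=\operatorname{diag}(\kappa_1,\dots,\kappa_d).$$
The second constraint in (2) becomes $\|\theta_S\|_T^2\ge1/2$, and $\kappa_d\le1\le\kappa_2$. Lemmas about one domain are stated for isotropic features and are applied to the target after whitening. We write $\Pi_L$ for the orthogonal projection onto $L$.

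Definitions (3) and (4) give $\varepsilon(ak)\le a\,\varepsilon(k)$ for $a\ge1$, and
$$0<r\le\delta\,\varepsilon(k),\ \ \delta\le\tfrac12\quad\Longrightarrow\quad \frac{nr^2}{\nu+r}\le2\delta k, \tag{8}$$
$$p<d\quad\Longrightarrow\quad\varepsilon_S(p)=\varepsilon_S(d)=1. \tag{9}$$
For (8), either $r\le2\delta\sqrt{k\nu/n}$ or $r\le2\delta k/n$. For (9), note that $p(1+\nu_S)>n_S$.

We also use the following known facts [20], [21]. An orthogonal projection of an isotropic log-concave vector is isotropic and log-concave. In dimension at most six, its density $F$ satisfies
$$F(z)\le Ce^{-c\|z\|}\ \text{ for all }z,\qquad F(z)\ge c\ \text{ for }\|z\|\le1/9. \tag{10}$$

### A. Proof of Proposition 1

After whitening, the two classifiers disagree on a planar double wedge of opening $\angle_T(\theta,\theta')$. Integrate (10) over this wedge in polar coordinates. The Gaussian case follows from rotation invariance. ∎

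### B. Proof of the Lower Bound in Theorem 1

We place a Gaussian prior on a perturbation of a fixed unit vector $\theta_0$. Lemma 1 bounds the total information in the target sample. Lemma 2 bounds what the source sample reveals in each direction.

Taylor's formula gives
$$D_{KL}\big(\mathrm{Ber}(\sigma(t))\,\|\,\mathrm{Ber}(\sigma(t'))\big)\le(t-t')^2\int_0^1\sigma'(t+z(t'-t))\,dz. \tag{11}$$
Since $\sigma'(t)\le e^{-|t|}$, (10) in two dimensions gives, for $\tau>0$ and $\|v\|\ge1/2$,
$$\tau^{-2}\,\mathbb E\big[(a^\top x)^2\sigma'(x^\top v/\tau)\big]\le C\|a\|^2\tau^{-2}\min(1,\tau)\le C\|a\|^2/\nu. \tag{12}$$

**Lemma 1.** *Let $u\perp\theta_0$ be random with $\mathbb E\|u\|^2=r^2\in(0,1]$. If $\mathcal D$ consists of $n$ samples from a task with direction $\theta_0+u$, then $I(u;\mathcal D)\le Cnr^2/(\nu+r)$.*

*Proof.* The samples are i.i.d. given $u$, so it suffices to treat $n=1$. The mutual information is at most the expected divergence of the law of $y$ given $(x,u)$ from any reference law $Q(y\mid x)$. Put $g=x^\top\theta_0$ and $N=\|\theta_0+u\|$.

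If $\tau\ge r$, take $Q=\sigma(yg/\tau)$. The segment from $\theta_0$ to $(\theta_0+u)/N$ has length at most $\|u\|$, and its points have norm at least $1/2$. So (11) and (12) give the bound $Cr^2/\nu$. This suffices because $\nu\ge r$.

If $\tau<r$, take $Q=\sigma(yg/r)$. The divergence is at most
$$\mathbb E\log(1+e^{-yg/r})\le\mathbb Ee^{-|g|/r}+r^{-1}\mathbb E\big[|g|\mathbf 1\{yg<0\}\big].$$
The event $yg<0$ forces $|g|\le|x^\top u+\tau N\xi|$. Using (10) and integrating over $g$ first, we bound the right side by $Cr+Cr^{-1}\mathbb E(\|u\|^2+\tau^2N^2)\le Cr$. This suffices because $\nu\le2r$. ∎

**Lemma 2.** *Let $U\perp\theta_0$ be an $m$-dimensional subspace, let $u\sim\mathcal N(0,s^2\Pi_U)$, and suppose $r=s\sqrt m\in(0,1]$. Let $\mathcal D$ consist of $n$ samples with labels $\operatorname{sign}(x^\top(\theta_0+u)+b\xi)$, where $b\in[\tau,2\tau]$ is fixed. Then every unit vector $f\in U$ satisfies*
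$$\mathbb E\big(\mathbb E[f^\top u\mid\mathcal D]\big)^2\le Cs^2\,\frac{nr^2}{m(\nu+r)}.$$

*Proof.* Let $\mathcal D'$ be an observation that determines $\mathcal D$. Suppose that, given $\mathcal D'$, the vector $u$ has density proportional to $\exp(-\|u\|^2/2s^2-\Phi(u))$ on an affine subspace. Suppose also that this density has a Lipschitz, rapidly decaying gradient. Let $w$ be the projection of $f$ onto the directions of that subspace, and put $H=\partial_w^2\Phi$.

By integration by parts, the Fisher information of this density along $w$ is $\|w\|^2/s^2+\mathbb E[H\mid\mathcal D']$. The Cramér–Rao inequality and $f^\top w=\|w\|^2$ give
$$\operatorname{Var}(f^\top u\mid\mathcal D')\ge\frac{\|w\|^4}{\|w\|^2/s^2+\mathbb E[H\mid\mathcal D']}\ge s^2\|w\|^2-s^4\,\mathbb E[H\mid\mathcal D'].$$
The outer inequality is trivial if $w=0$. By Jensen's inequality and the law of total variance,
$$\mathbb E\big(\mathbb E[f^\top u\mid\mathcal D]\big)^2\le s^2\big(\mathbb E[1-\|w\|^2]+s^2\,\mathbb EH\big). \tag{13}$$

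If $\tau\ge r$, take $\mathcal D'=\mathcal D$. Then $w=f$ and $\Phi$ is the negative logistic log-likelihood. By (12), $\mathbb EH\le Cn/\nu$, which proves the claim.

Now let $\tau<r$. It suffices to bound the bracket in (13) by $Cnr/m$. We will reveal the exact margins of a few samples, chosen so that the likelihood of the others is smooth.

*Step 1: the observation $\mathcal D'$.* Put $G_i=x_i^\top\theta_0+b\xi_i$. Independently for each $i$, call sample $i$ hidden with probability
$$q_i=\cos^2\Big(\frac{\pi\,x_i^\top u}{2G_i}\Big)\,\mathbf 1\big\{|G_i|>\max(r,|x_i^\top u|)\big\}.$$
Let $A$ be the set of samples that are not hidden. Let $\mathcal D'$ consist of all $(x_i,G_i)$, the set $A$, and the values $x_i^\top u$ for $i\in A$. A hidden sample has label $\operatorname{sign}(G_i)$, so $\mathcal D'$ determines $\mathcal D$.

The revealed values confine $u$ to an affine subspace, on which the factors $1-q_i$, $i\in A$, are constant. The posterior density there is proportional to $e^{-\|u\|^2/2s^2}\prod_{i\notin A}q_i$. Each $q_i$ vanishes to second order at the boundary of its support in $u$. Hence (13) applies, with
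$$H=\sum_{i\notin A}\frac{\pi^2(x_i^\top w)^2}{2G_i^2\,q_i}.$$

*Step 2: the hidden samples.* Let $w^{(i)}$ be the vector $w$ computed without sample $i$. Given $u$, it is independent of sample $i$, and it equals $w$ when $i\notin A$. Averaging over the decision to hide sample $i$ cancels $q_i$, so
$$\mathbb EH\le C\sum_i\mathbb E\big[(x_i^\top w^{(i)})^2G_i^{-2}\mathbf 1\{|G_i|>r\}\big]\le Cn/r.$$
The last step uses $w^{(i)}\perp\theta_0$ and (10), integrating over $x_i^\top\theta_0$ first. Thus $s^2\mathbb EH\le Cnr/m$.

*Step 3: the revealed samples.* For a generic sample, $1-q\le\min\{1,C(r^2+(x^\top u)^2)/G^2\}$. Integrating over $g=x^\top\theta_0$, with $\xi$ and the other coordinates fixed, gives
$$\int(1-q)\,dg\le C(r+|x^\top u|). \tag{14}$$
With (10), this yields $\mathbb E|A|\le Cnr$. If $m<16$ we are done, since $1-\|w\|^2\le|A|$.

For $m\ge16$, condition on $u$ and process the samples in order. Let $U'$ be the set of vectors in $U$ orthogonal to the features of the members of $A$ seen so far, and let $f'=\Pi_{U'}f$. If the next sample $x$ joins $A$, then $\|f'\|^2$ decreases by $(x^\top f')^2/\|\Pi_{U'}x\|^2$.

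While $\dim U'\ge m/2$, the space $U'\cap\{u,f'\}^\perp$ contains $B\ge m/12$ mutually orthogonal three-dimensional subspaces $U_1,\dots,U_B$. By the inequality between arithmetic and harmonic means,
$$\|\Pi_{U'}x\|^{-2}\le B^{-2}\sum_{l=1}^B\|\Pi_{U_l}x\|^{-2}.$$
The product $(1-q)(x^\top f')^2\|\Pi_{U_l}x\|^{-2}$ depends on $x$ only through its projection onto $\operatorname{span}(\theta_0,u,f')\oplus U_l$, which has dimension at most six. The function $\|z\|^{-2}$ is locally integrable in $\mathbb R^3$. By (10) and (14), the product has expectation at most $C(r+\|u\|)$.

Each such step therefore decreases $\|f'\|^2$ by at most $C(r+\|u\|)/m$ in expectation. Summing over the samples and using Markov's inequality,
$$\mathbb E[1-\|w\|^2]\le Cnr/m+\mathrm{Prob}(|A|>m/2)\le Cnr/m.\qquad∎$$

**Lemma 3.** *(a) Let $\theta_0,f_1,\dots,f_m$ be orthonormal, and also orthogonal for $\langle\cdot,\cdot\rangle_T$, with $\|\theta_0\|_T=1$. Put $a_j=\|f_j\|_T^2$, $W=\sum_ja_j$ and $a_{\max}=\max_ja_j$. Then*
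$$\mathcal R_T^{\Delta,\mu}\ge c\min\big\{\varepsilon_T(W/a_{\max}),\ \varepsilon_S(m)\sqrt{W/m}\big\}.$$
*(b) We have $\mathcal R_T^{\Delta,\mu}\ge c\min\{\Delta,\varepsilon_T(d)\}$.*

*Proof.* (a) Give both tasks the direction $\theta_0+u$, where $u=\sum_ju_jf_j$ and the $u_j$ are i.i.d. $\mathcal N(0,s^2)$. Let $\delta$ be a small numerical constant, and choose $s$ so that $r_T=s\sqrt W$ is $\delta$ times the stated minimum. Then $r_S=s\sqrt m\le\delta\varepsilon_S(m)$.

*Step 1: fixing the source noise scale.* The source labels are $\operatorname{sign}(x^\top(\theta_0+u)+\tau_SN\xi)$ with $N=(1+\|u\|^2)^{1/2}$. Consider the modified experiment in which $N$ is replaced by $\bar N=(1+r_S^2)^{1/2}$. Nothing changes if $\tau_S=0$. Otherwise the logit $t$ is multiplied by $N/\bar N\ge1/2$. By (11), the divergence per sample, given $u$, is at most
$$(N-\bar N)^2\,\mathbb E[t^2e^{-|t|/2}\mid u]\le C(N-\bar N)^2/(1+\nu_S).$$
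Also $\mathbb E(N-\bar N)^2\le\operatorname{Var}\|u\|^2=2r_S^4/m$. By (8), the total divergence is at most $C\delta$. By Pinsker's inequality, the two laws of $(u,\mathcal D_S,\mathcal D_T)$ are within $C\sqrt\delta$ in total variation. We work in the modified experiment for now.

*Step 2: the posterior mean is small.* Let $\bar u_S=\mathbb E[u\mid\mathcal D_S]$ and $\bar u=\mathbb E[u\mid\mathcal D_S,\mathcal D_T]$. Applying Lemma 2 to each $f_j$ and using (8) gives $\mathbb E\|\bar u_S\|_T^2\le C\delta r_T^2$.

The posterior $P$ of $(u_j)$ given $\mathcal D_S$ is $\mathcal N(0,s^2I_m)$ reweighted by a log-concave function, and so are its exponential tilts. All such laws have covariance at most $s^2I_m$ [16]. The centered log-moment generating function of $P$ is therefore at most $s^2\|\cdot\|^2/2$. By the variational formula for relative entropy, the mean of any law $Q$ is within $(2s^2D_{KL}(Q\|P))^{1/2}$ of the mean of $P$.

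Take $Q$ to be the posterior given both samples. Since the samples are independent given $u$,
$$\mathbb E\|\bar u-\bar u_S\|_T^2\le2s^2a_{\max}I(u;\mathcal D_T\mid\mathcal D_S)\le2s^2a_{\max}I(u;\mathcal D_T)\le C\delta r_T^2.$$
The last step uses Lemma 1 and (8). Hence $\mathbb E\|\bar u\|_T^2\le C\delta r_T^2$.

*Step 3: from the posterior mean to the angle.* Take any estimator, normalized so that $\|\hat\theta\|_T=1$. Write its component $T$-orthogonal to $\theta_0$ as a nonnegative multiple of a vector $\hat e$ with $\|\hat e\|_T=1$. Put $Y=\|u\|_T-\langle\hat e,u\rangle_T\ge0$. The triangle inequality gives $Y\le2\|u-t\hat e\|_T$ for every $t\ge0$. Consequently
$$Y\le2\|u\|_T,\qquad Y\le2\|\theta_0+u\|_T\,\angle_T(\hat\theta,\theta_0+u).$$

Since $\mathbb E\|u\|_T^4\le3r_T^4$, Hölder's inequality gives $\mathbb E\|u\|_T\ge r_T/\sqrt3$. Also $\mathbb E\langle\hat e,u\rangle_T=\mathbb E\langle\hat e,\bar u\rangle_T\le C\sqrt\delta\,r_T$. For small $\delta$ we thus have $\mathbb EY\ge r_T/2$ and $\mathbb EY^2\le4r_T^2$. The Paley–Zygmund inequality gives $\mathrm{Prob}(Y\ge r_T/4)\ge1/64$.

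Return to the true experiment and discard the events $\|u\|>1$ and $\|u\|_T>1$. This loses probability at most $C\sqrt\delta+2\delta^2\le1/128$. On what remains, the pair of tasks belongs to the class in (2), and the angular error is at least $r_T/12$. Proposition 1 completes (a).

(b) Assume $\Delta>0$. Fix the source direction at $\theta_0=e_1/\sqrt{\kappa_1}$. Give the target the direction $\theta_0+u$, with $u$ built as above from the $d-1$ vectors $e_j/\sqrt{\kappa_j}$, $j\ge2$. Take $r_T=\delta\min\{\Delta,\varepsilon_T(d-1)\}$. The source sample is independent of $u$, so Step 1 is unnecessary and $\bar u_S=0$. Steps 2 and 3 apply with all $a_j=1$. In place of $\|u\|>1$, we discard the event $\rho(\theta_0,\theta_0+u)>\Delta$. It has probability at most $C\delta^2$, because $\rho(\theta_0,\theta_0+u)\le C\|u\|_T$. ∎

*Completing the lower bound.* We have $\psi\le\phi+\min\{\Delta,\varepsilon_T(d)\}$. By Lemma 3(b), it remains to find vectors for which Lemma 3(a) gives $c\phi$.

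Let $k_0\in\{1,\dots,d\}$ be the least integer with $\varepsilon_T(k_0)\ge\phi/2$. Then $\mathcal E_{k_0-1}\ge\phi/2$. Put $h=\lfloor d/2\rfloor\ge d/3$ and $k=\min(k_0,h)$. Since $\mathcal E_k$ is nonincreasing in $k$,
$$\varepsilon_T(k)\ge\phi/6,\qquad\mathcal E_{k-1}\ge\phi/2. \tag{15}$$

Let $l=\min\{h,\max(k,p)\}$, $\mathcal J=\{1,\dots,l\}\setminus\{2\}$ and $a_j=\min(\kappa_j,\kappa_k)$. On unit vectors of $\operatorname{span}(e_i,e_j)$, the form $\|\cdot\|_T^2$ takes every value between $\kappa_i$ and $\kappa_j$. We can therefore choose unit vectors with $\|\theta_0\|_T=1$ and $\|f_j\|_T^2=a_j$ for $j\in\mathcal J$, as follows:

- $\theta_0\in\operatorname{span}(e_2,e_d)$;
- $f_1\in\operatorname{span}(e_1,e_{d-1})$ if $d\ge4$, and $f_1=e_1$ if $d\le3$, in which case $k=l=1$;
- $f_j\in\operatorname{span}(e_j,e_{d+1-j})$ for $3\le j\le l$.

Their supports are disjoint, so they are orthogonal in both inner products. We have $m=|\mathcal J|\ge l/2\ge p/6$. Since $a_2\le a_1$, we also have $W\ge\frac12\sum_{j\le l}a_j\ge k\kappa_k/2$, so $W/a_{\max}\ge k/2$. Finally,
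$$\frac Wm\ge\frac1{2l}\sum_{j\le l}a_j\ge\frac1{2p}\sum_{j=k}^{k+p-1}\kappa_j.$$
If $l\le p$, the last inequality holds because $a_j$ is nonincreasing and $a_j\ge\kappa_{j+k-1}$. If $l>p$, then $l=k$ and $a_j=\kappa_k$ for all $j\le l$.

By (9), $\varepsilon_S(m)\ge\varepsilon_S(d)/6$. Lemma 3(a) and (15) now give $\mathcal R_T^{\Delta,\mu}\ge c\min\{\varepsilon_T(k),\mathcal E_{k-1}\}\ge c\phi$. ∎

### C. Proof of the Upper Bound in Theorem 1

Consider one task with isotropic $K$-smooth features, and let $S=\nabla V(x)$. Let $\chi=\mathbf 1\{|x^\top v|\le h+\tau\}$ with $h>0$, and let $a\perp v$. We also allow $\chi\equiv1$ with $a$ arbitrary. In both cases $\chi$ is invariant under translation by $a$.

Smoothness gives $V(x-a)\le V(x)-a^\top S+K\|a\|^2/2$. Exponentiating and integrating against $\chi$ gives a localized form of the familiar sub-Gaussian bound for the score:
$$\mathbb E[\chi e^{a^\top S}]\le e^{K\|a\|^2/2}\,\mathbb E\chi. \tag{16}$$
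For $\tau>0$, integration by parts along $a$ gives
$$\mathbb E[y\chi\,a^\top S]=\Gamma\,a^\top\theta,\qquad\Gamma=\frac2\tau\,\mathbb E[\chi\,\sigma'(x^\top\theta/\tau)]. \tag{17}$$
By (10), $0\le\Gamma\le C_0/(1+\tau)$ for a numerical $C_0$. Set $\eta=(1+\tau)/C_0$, so that $0\le\eta\Gamma\le1$. There is a numerical $c_1>0$ such that
$$\eta\Gamma\ge c_1\quad\text{if }\chi\equiv1,\text{ or if }\|v-t\theta\|\le3h\text{ for some }t\in[0,2]. \tag{18}$$

To see this, take orthonormal coordinates $(g,g')$ in a plane containing $\theta$ and $v$, with $g=x^\top\theta$. On the rectangle $|g|\le\min(\tau,1)/20$, $|g'|\le1/20$, we have $|x^\top v|\le\tau/10+h/3$. Both the density and $\sigma'(g/\tau)$ are at least $c$ there, which gives (18). For noiseless labels, keep $\chi$ fixed and let the noise level tend to zero along a sequence on which $\Gamma$ converges. The first identity in (17) and the bounds on $\eta\Gamma$ persist.

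**Lemma 4.** *Let $L$ be a given subspace with $1\le\dim L\le m$, and let $\alpha$ be the unknown angle between $\theta$ and $L$. There is an estimator $\hat v\in L$ with $\mathbb E\angle(\hat v,\theta)\le C_K(\alpha+\varepsilon(m))$.*

*Proof.* Write $\epsilon=\varepsilon(m)$. We may assume $\epsilon\le c_K$, since otherwise any nonzero vector of $L$ will do.

*The estimator.* Fix a numerical $\beta\in(1,3/2]$ with $\beta^{-2}\ge1-c_1/2$. Put $h_i=\beta^i\epsilon$, and let $J$ be the least index with $h_J\ge1$. Form disjoint batches of sizes $n_i=\lfloor n/(4i^2)\rfloor$ for $1\le i\le J+1$. Since $n\ge1/\epsilon\ge\beta^{J-1}$ and $\epsilon$ is small, $n_i\ge n/(8i^2)$.

Let $\bar v$ be the average of $y\,\Pi_LS$ over batch $J+1$. Put $\hat e=\bar v/\|\bar v\|$, or any unit vector of $L$ if $\bar v=0$. Start from $v_J=\hat e$, and for $i=J,\dots,1$ set
$$v_{i-1}=v_i+\frac\eta{n_i}\sum_{\text{batch }i}y\,\mathbf 1\{|x^\top v_i|\le h_i+\tau\}\,(\Pi_L-v_i\hat e^\top)S. \tag{19}$$
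Skip the update if $\|v_i\|>3$. Output $\hat v=v_0$. All iterates satisfy $\hat e^\top v_i=1$, so $\|v_i\|\ge1$.

*The noise.* Let $Z_i$ be the increment in (19) minus its conditional mean given the batches already used. Let $Z_{J+1}=\eta(\bar v-\mathbb E\bar v)$. For a unit vector $a\in L$ and an update that is not skipped,
$$a^\top(\Pi_L-v_i\hat e^\top)S=a'^\top S,\qquad a'=a-(v_i^\top a)\hat e\perp v_i,\qquad\|a'\|\le4.$$
By (16) and (10), $X=y\chi a'^\top S$ satisfies $\mathbb E|X|^l\le l!\,\omega_i$ for all integers $l\ge2$, where $\omega_i=C_K\min(1,h_i+\tau)$. The same holds for batch $J+1$, with $\chi\equiv1$ and $a'=a$. Under this moment condition, Bernstein's inequality [22, Theorem 2.10] says that the batch average is within $2\sqrt{\omega_it/n_i}+t/n_i$ of its mean with probability at least $1-2e^{-t}$.

Now $\eta^2\omega_i\le C_K(\nu+h_i)$, while $\nu m/n\le\epsilon^2$ and $(1+\tau)m/n\le2\epsilon$. Hence, for $i\le J+1$ and $t>0$,
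$$\mathrm{Prob}\Big\{|a^\top Z_i|>C_K\,i^2\beta^{i/2}\epsilon\Big(\sqrt{\frac tm}+\frac tm\Big)\Big\}\le2e^{-t}. \tag{20}$$
Let $M=\max_i\|Z_i\|/(\beta^{3i/4}\epsilon)$. Apply (20) with $t=3izm$ on a $1/2$-net of the unit sphere of $L$ of size at most $5^m$, and sum over $i$. This gives
$$\mathrm{Prob}(M>C_Kz)\le4e^{-zm}\qquad(z\ge1). \tag{21}$$

*The contraction.* Fix a large numerical $C_1$, and then a small numerical $c_2$. Let $j\ge1$ be the least integer with $\beta^{j/4}\ge C_1M$ and $h_j\ge\alpha$. Then
$$h_j\le C(1+M^4)\epsilon+C\alpha,\qquad\|Z_i\|\le h_i/C_1\ \text{ for }j\le i\le J+1. \tag{22}$$

Work on the event $\mathcal G=\{h_j\le c_2\}$, on which $j\le J$ and $\alpha\le c_2$. We have $\eta\bar v=\eta\Gamma\,\Pi_L\theta+Z_{J+1}$, with $\eta\Gamma\ge c_1$ and $\|Z_{J+1}\|\le\beta^2/C_1$. The choice of constants therefore ensures $\|\eta\bar v\|\ge c_1/2$ and $\angle(\hat e,\theta)\le1/4$.

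Put $v^*=\Pi_L\theta/(\hat e^\top\theta)$. Then $1\le\|v^*\|\le3/2$ and $\|v_J-v^*\|\le1\le h_J$. By (17),
$$v_{i-1}-v^*=\ell_i(v_i-v^*)+Z_i,\qquad\ell_i=1-\eta\Gamma_i\,\hat e^\top\theta\in[0,1]. \tag{23}$$
Here $\Gamma_i$ is the value of $\Gamma$ at step $i$, taken to be $0$ for a skipped update.

Suppose $j\le i\le J$ and $\|v_i-v^*\|\le h_i$. Then $\|v_i\|\le3$, so the update is made. Also $\|v_i-\theta/(\hat e^\top\theta)\|\le h_i+2\alpha\le3h_i$. By (18), $\ell_i\le1-c_1/2\le\beta^{-2}$, and so
$$\|v_{i-1}-v^*\|\le(\beta^{-2}+C_1^{-1})h_i\le h_{i-1}.$$
By induction these bounds hold for all $j\le i\le J$. The remaining steps have $\ell_i\le1$, so
$$\|v_0-v^*\|\le h_j+\sum_{i<j}M\beta^{3i/4}\epsilon\le Ch_j. \tag{24}$$

Since $\angle(v^*,\theta)=\alpha\le h_j$, we get $\angle(\hat v,\theta)\le Ch_j$ on $\mathcal G$. Off $\mathcal G$, the angle is at most $\pi\le\pi h_j/c_2$. Taking expectations with (21) and (22) proves the lemma. ∎

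The next lemma shows that the error of the source estimate is spread evenly over all directions.

**Lemma 5.** *There are an estimator $\hat\theta_S$ based on $\mathcal D_S$ and a random vector $\zeta$ such that $\theta_S+\zeta$ is a nonnegative multiple of $\hat\theta_S$ and*
$$\mathbb E\,\zeta\zeta^\top\preceq C_K\,\frac{\varepsilon_S(d)^2}{p}\,I_d.$$

*Proof.* Drop the subscript $S$ and write $\epsilon=\varepsilon(d)$.

First suppose $\epsilon\le c_K$, so that $p=d$ by (9). Use the estimator of Lemma 4 with $L=\mathbb R^d$ and $m=d$, so $\alpha=0$. On $\mathcal G$, (24) gives $\theta^\top v_0\ge1/2$ because $c_2$ is small. Set $\zeta=v_0/(\theta^\top v_0)-\theta$ on $\mathcal G$, which is orthogonal to $\theta$. Set $\zeta=-\theta$ off $\mathcal G$.

Let $a\perp\theta$ be a unit vector. On $\mathcal G$ we have $a^\top v^*=0$ and $|a^\top v_J|\le C|a^\top Z_{J+1}|$. We also have $\prod_{l<i}\ell_l\le\beta^{j-i}$ for all $i\le J+1$. Unrolling (23) and using $\beta^j\le C(1+M^4)$ gives
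$$|a^\top\zeta|\le C(1+M^4)\sum_{i=1}^{J+1}\beta^{-i}|a^\top Z_i|.$$
By (20), the $L^4$ norm of $a^\top Z_i$ is at most $C_Ki^2\beta^{i/2}\epsilon/\sqrt d$. The Cauchy–Schwarz inequality and (21) give $\mathbb E(a^\top\zeta)^2\le C_K\epsilon^2/d$.

The complement of $\mathcal G$ contributes $\mathrm{Prob}(\mathcal G^c)\,\theta\theta^\top$ to $\mathbb E\zeta\zeta^\top$. By (21) and (22),
$$\mathrm{Prob}(\mathcal G^c)\le4\exp(-c_Kd\epsilon^{-1/4})\le C_K\epsilon^2/d.$$

Now suppose $\epsilon>c_K$, so that the bound $C_KI_d/p$ suffices. If $n\ge1+\nu$, let $\hat\theta$ be the average of $y\nabla V(x)$ over the whole sample. Put $\zeta=\hat\theta/\Gamma-\theta$, with $\Gamma$ taken for $\chi\equiv1$. By (16)–(18),
$$\mathbb E\zeta\zeta^\top\preceq C_K(1+\nu)I_d/n\preceq C_KI_d/p.$$
If $n<1+\nu$, then $p=1$, and $\zeta=-\theta$ works for any $\hat\theta$. ∎

*Completing the upper bound.* Lemma 4, applied to the target with $L=\mathbb R^d$, gives expected angle at most $C_K\varepsilon_T(d)$.

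Next fix $k\in\{0,\dots,d\}$. Let $\tilde\theta$ be $\hat\theta_S$ with its coordinates beyond $k+p$ set to zero, and put $L_k=\operatorname{span}(e_1,\dots,e_k,\tilde\theta)$. This space contains the vector $\theta'$ with coordinates
$$\theta'_j=\begin{cases}\theta_{S,j},&j\le k,\\ \theta_{S,j}+\zeta_j,&k<j\le k+p,\\ 0,&j>k+p.\end{cases}$$
By Lemma 5 and $\|\theta_S\|=1$,
$$\mathbb E\|\theta'-\theta_S\|_T^2\le C_K\mathcal E_k^2+\kappa_{k+p+1}\le C_K\mathcal E_k^2.$$
For the last step, $\kappa_{k+p+1}=0$ if $p=d$, and $\kappa_{k+p+1}\le\mathcal E_k^2$ by (9) otherwise.

If $\theta'$ is a nonnegative multiple of a nonzero vector $v$, then $\angle_T(v,\theta_S)\le\pi\|\theta'-\theta_S\|_T/\|\theta_S\|_T$. Recall that $\|\theta_S\|_T^2\ge1/2$ and $\angle_T(\theta_S,\theta_T)\le C\Delta$.

For $k=0$, output $\tilde\theta$, or any nonzero vector if $\tilde\theta=0$. Its expected angle to $\theta_T$ is at most $C_K(\Delta+\mathcal E_0)$.

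For $k\ge1$, the expected angle between $\theta_T$ and $L_k$ is at most $C_K(\Delta+\mathcal E_k)$. The space $L_k$ is independent of $\mathcal D_T$ and has dimension at most $2k$. Applying Lemma 4 to the target sample in $L_k$ gives expected angle at most $C_K(\Delta+\mathcal E_k+\varepsilon_T(k))$.

Use the estimator with the smallest of these bounds and apply Proposition 1. ∎

### D. Proof of Corollary 1

We may assume $n_T\ge2$. None of the estimators just constructed uses $\Delta$ or $\mu$, which enter only in choosing among them.

Using half of the target sample, compute the target-only estimator and those for $k\in\{0,1,2,4,\dots\}$ with $k<d$. Since $\mathcal E_k$ is nonincreasing and $\varepsilon_T(2k)\le2\varepsilon_T(k)$, one of them has expected angle at most $C_K\psi$. Their span has dimension at most $\log_2d+3\le4\log_2d$. Apply Lemma 4 in this span with the other half of the target sample, and then Proposition 1. ∎

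## References

[1] S. M. Mousavi Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Statistical minimax lower bounds for transfer learning in linear binary classification," in *IEEE International Symposium on Information Theory*, 2022.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan, "A theory of learning from different domains," *Machine Learning*, vol. 79, 2010.

[3] S. Hanneke and S. Kpotufe, "On the value of target data in transfer learning," in *Advances in Neural Information Processing Systems*, 2019.

[4] S. M. Mousavi Kalan, Z. Fabian, A. S. Avestimehr, and M. Soltanolkotabi, "Minimax lower bounds for transfer learning with linear and one-hidden layer neural networks," in *Advances in Neural Information Processing Systems*, 2020.

[5] Q. Lei, W. Hu, and J. D. Lee, "Near-optimal linear regression under distribution shift," in *International Conference on Machine Learning*, 2021.

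[6] X. Zhang, J. Blanchet, S. Ghosh, and M. S. Squillante, "A class of geometric structures in transfer learning: Minimax bounds and optimality," arXiv:2202.11685, 2022.

[7] Y. Shabanzadeh, D. Wu, and M. Mondelli, "Minimax-optimal scaling laws in ridge regression via transfer learning," arXiv:2610.23337, 2026.

[8] M.-F. Balcan and P. M. Long, "Active and passive learning of linear separators under log-concave distributions," in *Conference on Learning Theory*, 2013.

[9] D. Hsu and A. Mazumdar, "On the sample complexity of parameter estimation in logistic regression with normal design," arXiv:2307.04191, 2023.

[10] H. Chardon, M. Lerasle, and J. Mourtada, "Finite-sample performance of the maximum likelihood estimator in logistic regression," arXiv:2411.02137, 2024.

[11] J. Chen and A. Mazumdar, "Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design," arXiv:2608.17260, 2026.

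[12] J. Ge, S. Tang, J. Fan, C. Ma, and C. Jin, "Maximum likelihood estimation is all you need for well-specified covariate shift," arXiv:2311.15961, 2023.

[13] J. Fan, C. Gao, and J. M. Klusowski, "Robust transfer learning with unreliable source data," *Annals of Statistics*, 2025.

[14] A. Chen and Y. Feng, "Reweighting for transfer classification: Exact risk conversion and minimax adaptation," arXiv:2611.08876, 2026.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[16] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, vol. 22, 1976.

[17] K. Fan and G. Pall, "Imbedding conditions for Hermitian and normal matrices," *Canadian Journal of Mathematics*, vol. 9, 1957.

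[18] T. M. Stoker, "Consistent estimation of scaled coefficients," *Econometrica*, vol. 54, 1986.

[19] M.-F. Balcan, A. Broder, and T. Zhang, "Margin based active learning," in *Conference on Learning Theory*, 2007.

[20] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

[21] A. K. H. Kim and R. J. Samworth, "Global rates of convergence in log-concave density estimation," *Annals of Statistics*, vol. 44, 2016.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
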